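\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof that Consistency Cuts Make\\ Dantzig-Wolfe Relaxations Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Clausen, Lusby and Ropke proved that their consistency cuts make a Dantzig-Wolfe relaxation exact when the blocks form a chain and are linked only through binary variables. This paper gives a short proof of their theorem from the definition of a basic solution. Among the columns that a feasible solution uses, the cuts let us select one per block so that the selected columns agree. The selection is itself a feasible solution, and a basic solution is the only feasible solution on the columns it uses. Hence the two coincide. No total unimodularity, duality, or decomposition of a fractional solution is needed. The same proof covers extended chains and trees, and it shows that only cuts with one side equal to zero have to be separated.
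\end{abstract}

\noindent\emph{Keywords:} integer programming, Dantzig-Wolfe reformulation, cutting planes, basic solutions

\section{Introduction}

\emph{Dantzig-Wolfe} (DW) \emph{reformulation} \citep{DW60} replaces groups of constraints by convex combinations of their solutions. We apply it to a \emph{mixed-integer linear program}
\begin{equation}
\min\{cx \mid Ax\le b,\ x\in\dot X\},\tag{$\mathsf{MIP}$}
\end{equation}
where $\dot X\subseteq\mathbb R^n$ specifies the type of each variable (binary, integer or continuous) and any bounds on it. A \emph{decomposition} distributes the constraints over \emph{blocks} $\mathcal S_1,\ldots,\mathcal S_k$ and a set $\mathcal S_0$ of \emph{coupling constraints}. A variable that belongs to several blocks is a \emph{linking variable}.

The DW relaxation only asks the blocks to agree on the average value of each linking variable. The \emph{consistency cuts} of \citet{CLR} ask two blocks to give the same weight to every joint assignment of their shared binary variables. The main theorem of that paper says that these cuts remove the need for branching if $\mathcal S_0=\emptyset$, the linking variables are binary, and the blocks are bounded and form a chain. Its proof reduces the relaxation to a smaller linear program with a totally unimodular matrix.

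Results of this kind are also known for trees of blocks. \citet{CDX} prove that the corresponding Lagrangian dual has no gap, and \citet{AD} build a column-and-row generation algorithm on that theorem. Older relatives are the extension of consistent marginal distributions \citep{Vor,WJ}, linear formulations for problems of bounded treewidth \citep{KK,BM}, and the gluing of polytopes \citep{Mar,CP,KKT}.

Our proof selects agreeing columns one block at a time, and this idea is classical. It is the backtrack-free search of \citet{Fre}, and it explains why pairwise consistency suffices for acyclic databases \citep{BFMY}. \citet{Wer} reviews the role of local consistency in linear relaxations. On a chain, the selection is the first step of flow decomposition \citep{FF}. The closest argument we know is that of \citet{TF}. They treat a chain-structured model for classification trees as a network flow, decompose the flow into paths, and observe that every path with positive flow in an optimal solution is optimal. \citet{Fis} use pairwise consistency to delete columns, and note that it is a support version of the consistency cuts.

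We claim neither the theorem, nor its extension to trees, nor the selection idea as new. Our contributions are the following. 1) We show that a single selection, made in a basic solution, already proves the theorem of \citet{CLR}, including their extension to variables that span several consecutive blocks. 2) We show that when only some of the cuts are present, the same selection turns an optimal solution of the relaxation into either a violated cut or an optimal solution of ($\mathsf{MIP}$).

Section~\ref{sec:dw} sets up the relaxation. Section~\ref{sec:cuts} defines the cuts, proves the theorem and its corollaries, and compares the proof with earlier ones. Section~\ref{sec:tkp} checks the hypotheses for the temporal knapsack problem, and Section~\ref{sec:end} concludes.

\section{Dantzig-Wolfe reformulation with linking variables}\label{sec:dw}

We only need decompositions with $\mathcal S_0=\emptyset$. Let $V_i$ be the index set of the variables of block $i$. It contains every variable that occurs in $\mathcal S_i$, and every variable belongs to some block. We write $\mathcal X_{ij}=V_i\cap V_j$ for the variables shared by blocks $i$ and $j$, and $x|_V$ for the restriction of a vector $x$ to the indices in $V$.

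Let $\bar X_i\subseteq\mathbb R^{V_i}$ be the polyhedron given by $\mathcal S_i$ and the bounds on the variables in $V_i$, and suppose that it is bounded. A \emph{solution of block $i$} is a point of $\bar X_i$ that meets the integrality requirements. These solutions form a finite union of polytopes. Their convex hull $X_i$ is therefore a polytope, and its extreme points $\bar x_{ip}$, $p\in\mathcal P_i$, are solutions of block $i$. We call them the \emph{columns} of the block. With a weight $\lambda_{ip}$ for each column, the DW relaxation is

\medskip
\noindent($\mathsf{DW}$)
\begin{alignat}{2}
\min\quad & c\,x(\lambda) \notag\\
\text{subject to}\quad
& \sum_{p\in\mathcal P_i}\lambda_{ip}\,\bar x_{ip}|_{\mathcal X_{ij}}
 =\sum_{p\in\mathcal P_j}\lambda_{jp}\,\bar x_{jp}|_{\mathcal X_{ij}}
 &\qquad& 1\le i<j\le k, \label{eq:link}\\
& \sum_{p\in\mathcal P_i}\lambda_{ip}=1 && 1\le i\le k, \label{eq:conv}\\
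& \lambda\ge 0. \label{eq:nonneg}
\end{alignat}
Here $x(\lambda)\in\mathbb R^n$ is the solution in the original variables, given by
\[
x(\lambda)|_{V_i}=\sum_{p\in\mathcal P_i}\lambda_{ip}\,\bar x_{ip}\qquad 1\le i\le k.
\]
It is well defined because of the \emph{variable linking} constraints \eqref{eq:link}. We say that $\lambda$ \emph{uses} column $p$ of block $i$ if $\lambda_{ip}>0$.

\subsection{Example}\label{sec:ex}

Minimize $-x_1-x_2$ over binary $x_1,x_2$, with the constraint $x_1=x_2$ as block~1 and $x_1+x_2\le1$ as block~2. The only feasible point is $(0,0)$, which has value $0$. In ($\mathsf{DW}$), block~1 can put weight $\frac12$ on each of $(0,0)$ and $(1,1)$, while block~2 puts weight $\frac12$ on each of $(1,0)$ and $(0,1)$. The averages agree and the value is $-1$, although no used column of block~1 agrees with a used column of block~2.

\section{Consistency cuts}\label{sec:cuts}

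Suppose that the linking variables are binary. A \emph{pattern} between blocks $i$ and $j$ is an element of $Q_{ij}=\{0,1\}^{\mathcal X_{ij}}$. A vector \emph{matches} $q\in Q_{ij}$ if its restriction to $\mathcal X_{ij}$ is $q$. Let $\mathcal P_i(q)$ index the columns of block $i$ that match $q$. The consistency cuts are
\begin{equation}
\sum_{p\in\mathcal P_i(q)}\lambda_{ip}=\sum_{p\in\mathcal P_j(q)}\lambda_{jp}
\qquad 1\le i<j\le k,\ q\in Q_{ij}.\label{eq:cut}
\end{equation}
If $\mathcal X_{ij}=\emptyset$, the only pattern is the empty one. Every column matches it, so its cut already follows from \eqref{eq:conv}. We denote ($\mathsf{DW}$) with all the cuts \eqref{eq:cut} by ($\mathsf{DWC}$).

The cuts are valid \citep[Proposition~1]{CLR}. We need this in the following form, which has a direct proof.

\begin{proposition}\label{prop:valid}
Let $x$ be feasible for $(\mathsf{MIP})$. For each $i$, write $x|_{V_i}\in X_i$ in any way as a convex combination $\sum_p\mu_{ip}\bar x_{ip}$. Then $\mu$ is feasible for $(\mathsf{DWC})$ and $x(\mu)=x$. In particular, the optimal value of $(\mathsf{DWC})$ is at most that of $(\mathsf{MIP})$.
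\end{proposition}

\begin{proof}
Only \eqref{eq:cut} needs checking. If a convex combination of zeros and ones equals $0$ or $1$, then so does every term with positive weight. Hence every column used by $\mu$ agrees with $x$ on the linking variables of its block. Both sides of \eqref{eq:cut} are thus $1$ if $x$ matches $q$, and $0$ otherwise.
\end{proof}

\subsection{Example}

In Section~\ref{sec:ex}, block~1 uses the column $(1,1)$, and block~2 has no column with this pattern. The cut for the pattern therefore sets the weight of that column to zero, which forces $x(\lambda)=(0,0)$. In general, the cuts guarantee that a pattern used by one of two blocks is also used by the other. Apart from validity, this is the only property of the cuts that we need.

\subsection{Theoretical properties of consistency cuts}

The constraints of ($\mathsf{DWC}$) have the standard form $M\lambda=d$, $\lambda\ge0$. As usual, a feasible $\lambda$ is \emph{basic} if the columns of $M$ that correspond to its positive entries are linearly independent.

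\begin{theorem}\label{thm:main}
Suppose that a decomposition of $(\mathsf{MIP})$ has the following properties.
\begin{enumerate}
\item $\mathcal S_0=\emptyset$.
\item Every linking variable is binary.
\item For each $j\ge2$ there is an index $r(j)<j$ with $V_j\cap(V_1\cup\dots\cup V_{j-1})\subseteq V_{r(j)}$.
\item Every $\bar X_i$ is bounded.
\end{enumerate}
Then every basic feasible solution $\lambda$ of $(\mathsf{DWC})$ is a $0/1$ vector, and $x(\lambda)$ is feasible for $(\mathsf{MIP})$. If $\lambda$ is also optimal, then $x(\lambda)$ is optimal for $(\mathsf{MIP})$.
\end{theorem}

Condition~3 is the \emph{running intersection property}. Theorem~1 of \citet{CLR} assumes instead a chain, that is, $\mathcal X_{ij}=\emptyset$ for $|i-j|\ge2$. Their Corollary~2 assumes an \emph{extended chain}, in which the blocks containing any given variable are consecutive. Both are special cases, with $r(j)=j-1$.

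\begin{proof}
\emph{Selection.} We select a used column $p_j$ in each block $j$, and build a vector $x$ with $x|_{V_j}=\bar x_{jp_j}$ as we go. By \eqref{eq:conv}, block~1 has a used column, and we let $p_1$ be any such column. For $j=2,\ldots,k$, let $i=r(j)$ and let $q\in Q_{ij}$ be the pattern that column $p_i$ matches. The left-hand side of \eqref{eq:cut} is at least $\lambda_{ip_i}>0$, so block $j$ has a used column $p_j$ that also matches $q$. By condition~3, the variables of block $j$ that already have a value lie in $\mathcal X_{ij}$, where $p_j$ agrees with $p_i$. Hence $p_j$ extends $x$ to $V_j$. The final vector $x$ solves every block, so it is feasible for ($\mathsf{MIP}$) by condition~1.

\emph{Uniqueness.} Let $\mu$ give weight $1$ to the selected columns and $0$ to all others. By Proposition~\ref{prop:valid}, $\mu$ is feasible, so $M(\lambda-\mu)=0$. This relation involves only columns used by $\lambda$, and these are linearly independent. Hence $\lambda=\mu$ and $x(\lambda)=x$.

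If $\lambda$ is optimal, then $cx$ is at most the optimal value of ($\mathsf{MIP}$) by Proposition~\ref{prop:valid}, so $x$ is optimal.
\end{proof}

The feasible set of ($\mathsf{DWC}$) is bounded, so it contains an optimal basic solution unless it is empty. Thus ($\mathsf{DWC}$) and ($\mathsf{MIP}$) are either both infeasible or have the same optimal value. The original statement speaks of ``the optimal solution'' of the relaxation, and its proof makes clear that a basic one is meant. This reading is necessary, since the average of two optimal solutions can be fractional. Corollary~\ref{cor:partial} below deals with optimal solutions that are not basic.

Bounded integer linking variables are handled by binary expansion, as in Corollary~1 of \citet{CLR}.

\begin{corollary}
Suppose that conditions 1, 3 and 4 hold and that every linking variable is a bounded integer variable. Then Theorem~\ref{thm:main} applies to the equivalent model in which the linking variables are written in binary.
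\end{corollary}

\begin{proof}
Let the linking variable $x_l$ range over the integers $L,\ldots,U$, and choose $m\ge1$ with $2^m>U-L$. Substitute $x_l=L+\sum_{t=0}^{m-1}2^tz_t$ with binary $z_t$, and add $\sum_t2^tz_t\le U-L$ to every block that contained $x_l$. The feasible solutions of the two models correspond one to one and have the same costs. Each $z_t$ belongs to exactly the blocks that contained $x_l$, so conditions 1, 3 and 4 are preserved. Once all linking variables have been replaced, condition~2 holds as well.
\end{proof}

The uniqueness step does not depend on which cuts are rows of $M$. This gives a statement about the intermediate relaxations of a cutting plane algorithm, which can have fractional basic solutions.

\begin{corollary}\label{cor:partial}
Assume conditions 1--4, and let $\lambda$ be feasible for $(\mathsf{DW})$ with an arbitrary subset of the cuts. Run the selection on $\lambda$, with arbitrary choices among the eligible columns. Either it stops at a cut whose left-hand side is positive and whose right-hand side is zero, or it returns a feasible solution $x$ of $(\mathsf{MIP})$. In the second case:
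\begin{enumerate}
\item[(a)] if $\lambda$ is basic for this relaxation, then $\lambda$ is a $0/1$ vector and $x(\lambda)=x$;
\item[(b)] if $\lambda$ is optimal for this relaxation, basic or not, then $x$ is optimal for $(\mathsf{MIP})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The selection can only stop at a block $j$ in which no used column matches the pattern $q$ of column $p_{r(j)}$. The cut for $r(j)$, $j$ and $q$ is then as described. Otherwise we obtain $x$ and $\mu$ as before, and the uniqueness step gives (a).

For (b), let $\varepsilon=\min_i\lambda_{ip_i}>0$. The vector $\lambda+\varepsilon(\lambda-\mu)$ is nonnegative and satisfies all equations of the relaxation, so its cost is at least that of $\lambda$. Hence $cx=c\,x(\mu)\le c\,x(\lambda)$. By Proposition~\ref{prop:valid}, $c\,x(\lambda)$ is at most the optimal value of ($\mathsf{MIP}$).
\end{proof}

An exact algorithm may therefore solve the current relaxation, run the selection once, add the cut at which it stops, and repeat. Each added cut is violated and hence new, and there are finitely many cuts. The process ends with an optimal solution of ($\mathsf{MIP}$), or with an infeasible relaxation, which shows that ($\mathsf{MIP}$) is infeasible. It never adds a cut whose two sides are both positive.

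\subsection{Comparison with earlier proofs}

\citet{CLR} use three lemmas to remove the variable linking constraints and all but one of the convexity constraints. They then apply a criterion for total unimodularity and the integrality theorem for totally unimodular systems. For extended chains, two further lemmas remove the cuts between blocks that are not neighbors. The proof above needs none of these five lemmas and neither of the two cited results. Redundant rows can stay in $M$, because $\mu$ satisfies them anyway.

Total unimodularity can in fact fail under condition~3. Let block~1 have the solution set $\{0,1\}^3$ and share each of its three variables with a different block. Take its columns $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ and the three cuts for the patterns $x_l=1$. They form a submatrix of determinant $\pm2$.

The other standard arguments express a fractional solution as a convex combination of integer ones. The junction tree argument builds a joint distribution from conditional probabilities and verifies its marginals by induction \citep{WJ}. \citet{KK} clear denominators and match multisets of partial solutions. The network argument, which applies to chains, identifies the model with a flow problem and removes weighted paths until no flow remains \citep{FF,TF}. Each of these has to produce agreeing columns, as we do, and must then also account for all the weights. Our proof omits that second task. It produces one integer solution and only ever asks whether a weight is positive.

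\section{Temporal knapsack problem}\label{sec:tkp}

In the \emph{temporal knapsack problem}, each item has a binary variable and is active during an interval of time. At the start time of each item, a constraint limits the total weight of the chosen items that are active. The decomposition of \citet{CFM} sorts these constraints by time and divides them into consecutive nonempty blocks, so conditions 1, 2 and 4 hold.

Let $V_j$ consist of the items that are active at one of the times of block $j$. An item that lies in both $V_i$ and $V_j$, with $i<j$, is active at all times between a time of block $i$ and a time of block $j$. It therefore lies in $V_{j-1}$, and condition~3 holds with $r(j)=j-1$. Theorem~\ref{thm:main} thus gives directly the result of \citet{CLR} that this problem can be solved without branching.

\section{Conclusion}\label{sec:end}

The exactness of the consistency cuts follows from two facts. The columns used by any feasible solution contain an integer solution, and the columns used by a basic solution carry no other solution. This proves the theorem of \citet{CLR} for chains, extended chains and trees at once. It also shows that it suffices to separate patterns that one block uses and a neighboring block does not. We have not tested whether this smaller choice of cuts reduces running times.

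\end{document}
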